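# Sharp Error Propagation in Dynamic Programming: From Bellman Inequalities to Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the value function of a discrete-time stochastic control problem can be learned from $N$ simulator calls with kernel methods. For horizon $T$, stability constant $c_P>1$ and source exponent $\beta\in(0,1]$, the theorem of Della Vecchia and Filipović gives a squared error of order $c_P^{T}N^{-\beta/(1+2\beta)}$. We improve this to
$$\big(c_P^{T}N^{-\beta}\big)^{1/(1+\beta)},$$
up to factors polynomial in $T$ and $\log N$, imposing the source condition only on the true value functions. Our estimators fit Bellman inequalities with a tolerance, so that the Monte Carlo error is not amplified as it travels backward in time. For finitely many controls we give a polynomial-time algorithm. A lower bound against all adaptive algorithms shows that, for every $\beta$, neither the exponent of $N$ nor the base of the exponential in $T$ can be improved. American option pricing serves as a running example.

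## 1. Introduction and Related Work

Discrete-time stochastic optimal control (SOC) is solved, in principle, by running Bellman's recursion backward from maturity. On large state spaces each step is replaced by simulation and regression, as is customary in option pricing (Longstaff & Schwartz, 2001; Tsitsiklis & Van Roy, 2001) and reinforcement learning (Munos & Szepesvári, 2008). The final accuracy depends on the error made at each date and on how much later steps amplify it.

Della Vecchia & Filipović (2026), henceforth [DF], analyze this scheme for kernel ridge regression (KRR), with $n_t$ states and $M_t$ Monte Carlo draws at date $t$. They assume that the transitions have squared $L^2$ norm at most $c_P$, uniformly over controls, and that each regression target satisfies a source condition of order $\beta_t$. Their main theorem bounds the squared error at time zero by
$$\sum_{t<T}c_P^{t}\,n_t^{-\beta_t/(1+\beta_t)},\qquad M_t\sim n_t^{\beta_t/(1+\beta_t)},\tag{1}$$
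up to unspecified factors. More recent work treats low-rank conditional mean embeddings for optimal stopping (Multerer et al., 2026) and random-feature policies (He et al., 2026).

Kernel regression is known to be faster when labels have little noise (Zhang, 2003; Srebro et al., 2010; Jun et al., 2019; Long et al., 2024). Inserting such rates into (1) leaves two problems. The source condition still concerns random functions produced by the algorithm, and the Monte Carlo error is still multiplied by $c_P^t$.

Several earlier ideas help with these problems.

- Fitting sampled Bellman inequalities originates in approximate linear programming (de Farias & Van Roy, 2003, 2004). Our algorithm is closest to the kernel program of Bhat et al. (2012), whose guarantee is in $L^1$ and uses states sampled under an optimal policy. Pakiman et al. (2020) guide such programs by earlier solutions.
- Weisz et al. (2021) and Mhammedi et al. (2024) use a simulator to learn under assumptions on the optimal value function alone.
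- Amortila et al. (2024) show, for finite function classes, that ignoring small discrepancies prevents distribution shift from amplifying sup-norm errors. Ma et al. (2023) find the sharp dependence on the shift for one well-specified kernel regression.

To our knowledge, the joint dependence on sample size and horizon in the setting of [DF] has not been determined.

**Contributions.** First, we give a backward algorithm that solves one convex quadratic program per date. Its regression error is $n^{-\beta_t}$, and its Monte Carlo error does not involve $c_P$ (Theorem 1). Second, we treat general control sets with an estimator that need not be efficiently computable. There $c_P^t$ is replaced by a coefficient that involves only the optimal policy (Theorem 2). Third, we prove a matching lower bound for every $\beta\in(0,1]$ (Theorem 3).

The table compares the bounds for $\beta_t=\beta$ and $c_P=c>1$, omitting logarithms and powers of $T$.

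| | Squared error | Calls for error $\varepsilon^2$ | Case $\beta=1$ |
|---|---|---|---|
| [DF] | $c^T(n^{-\beta/(1+\beta)}+M^{-1})$ | $(c^T\varepsilon^{-2})^{2+1/\beta}$ | $c^{3T}\varepsilon^{-6}$ |
| Noiseless rate in the recursion of [DF] | $c^T(n^{-\beta}+M^{-1})$ | $(c^T\varepsilon^{-2})^{1+1/\beta}$ | $c^{2T}\varepsilon^{-4}$ |
| This paper | $c^Tn^{-\beta}+M^{-1}$ | $c^{T/\beta}\varepsilon^{-2-2/\beta}$ | $c^{T}\varepsilon^{-4}$ |

**Organization.** Section 2 fixes the model and Section 3 describes the algorithm. Section 4 derives the upper bounds, and Section 5 establishes their optimality. Technical proofs are in the appendices.

## 2. Setting and Control Model

Let $Z_1,\dots,Z_T$ be independent. The state $X_t\in\mathcal X_t\subset\mathcal X$ evolves by $X_{t+1}=\pi_t(X_t,u_t,Z_{t+1})$, with controls $u_t\in\mathcal U_t$. We allow $\pi_t$ to return a cemetery state, at which all functions are zero. Given rewards $F_t$, a terminal reward $\Phi$ and a discount factor $\gamma\in(0,1]$, define
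$$P_t^uf(x)=\gamma\,\mathbb E f(\pi_t(x,u,Z_{t+1})),\qquad \mathcal T_tf=\sup_{u}\{F_t(\cdot,u)+P_t^uf\}.$$
The value functions are $V_T=\Phi$ and $V_t=\mathcal T_tV_{t+1}$. We assume that suprema are measurable and that a measurable optimal feedback $u_t^*$ exists. Both hold for finite control sets.

Let $\mu_t$ be the law of $X_t$ under a behavior policy, and let $\|\cdot\|_t$ be the norm of $L^2_{\mu_t}$. As in [DF], we can sample from $\mu_t$. The error of an estimator $W_t$ is $\mathcal E_t=\|W_t-V_t\|_t^2$, and a *simulator call* is one evaluation of some $\pi_t$. The symbol $\lesssim$ hides only absolute constants.

**Assumption 1 (Boundedness and stability).** We have $|V_t|\le B$ for all $t\le T$. For some $c_P\ge\gamma^2$, all $t<T$ and all bounded $g$,
$$\big\|\sup_u|P_t^ug|\big\|_t\le c_P^{1/2}\|g\|_{t+1}.$$

**Assumption 2 (Kernel).** $\mathcal H$ is a separable reproducing kernel Hilbert space on $\mathcal X$, with measurable kernel satisfying $k(x,x)\le\kappa^2$.

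Both come from [DF], where boundedness enters through clipping. We write $[f]_B$ for $f$ clipped to $[-B,B]$, and $\mathcal L_t$ for the integral operator of $k$ on $L^2_{\mu_t}$.

**Assumption 3 (Source condition).** For each $t<T$, $V_t=\mathcal L_t^{\beta_t/2}g_t$ with $\beta_t\in(0,1]$ and $\|g_t\|_t\le R_t$.

**Remark 1.** In [DF] this condition is placed on the random regression targets. For (1) to be a rate, their source norms must stay below some $R_t$ as the sample sizes grow. The targets then converge to $V_t$, and the source ball of radius $R_t$ is closed in $L^2_{\mu_t}$. Read in this uniform sense, the condition of [DF] therefore implies Assumption 3.

**Example 1 (American options).** Let $X$ be an uncontrolled Markov process with marginals $\mu_t$, let the payoffs be bounded by $B$, and let $\gamma=e^{-r}$. There are two controls: hold, or exercise and move to the cemetery. By Jensen's inequality, Assumption 1 holds with $c_P=e^{-2r}$.

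## 3. Sample-Based Approximation by Bellman Inequalities

A *block* at date $s$ is $\xi_s=(x_s,z_1,\dots,z_M)$, where $x_s\sim\mu_s$ and the $z_j$ are copies of $Z_{s+1}$, all independent. Set
$$\widetilde P_s^uf(\xi_s)=\frac\gamma M\sum_{j=1}^Mf(\pi_s(x_s,u,z_j)),\qquad \widetilde{\mathcal T}_sf(\xi_s)=\sup_u\{F_s(x_s,u)+\widetilde P_s^uf(\xi_s)\}.$$
Each state receives its own draws. This takes as many simulator calls as sharing the draws between states.

The algorithm rests on two observations. An error that is uniformly small is multiplied by at most $\gamma$ at each step, whatever $c_P$ is. Also, a sequence with $f_s\ge\mathcal T_sf_{s+1}$ and $f_T=\Phi$ lies above the value functions, and this constraint is convex. We therefore use Bellman inequalities to keep the estimate from being too low, and the previous estimate to keep it from being too high. Both are enforced up to a tolerance that absorbs the Monte Carlo error.

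Suppose $|\mathcal U_t|\le A$. Fix integers $n,M\ge1$ and a weight $\theta\ge c_P$. Define the effective horizons
$$H=\sum_{j=0}^{T-1}(c_P/\theta)^{j/2},\qquad H_\gamma=\sum_{j=0}^{T-1}\gamma^j,$$
both at most $T$, and the parameters
$$\lambda=\frac{\kappa^2}n,\qquad w=\frac1{10\sqrt H},\qquad \eta=B\sqrt{\frac{2\log(8An)}M},\qquad \tau_T=0,\quad \tau_t=\eta+\gamma\tau_{t+1}.$$

**Algorithm 1.** Set $W_T=\Phi$. For $t=T-1,\dots,0$:

1. Draw $n$ fresh independent tuples $\xi^1,\dots,\xi^n$, each consisting of independent blocks $(\xi_t,\dots,\xi_{T-1})$.
2. For $f=(f_t,\dots,f_{T-1})\in\mathcal H^{T-t}$, with $f_T=\Phi$, define $\phi_t\ge0$ by
$$\begin{aligned}\phi_t(f;\xi)^2={}&\sum_{s=t}^{T-1}\theta^{s-t}\big(\widetilde{\mathcal T}_sf_{s+1}(\xi_s)-f_s(x_s)-\eta\big)_+^2\\&+w^2\big(f_t(x_t)-\widetilde{\mathcal T}_tW_{t+1}(\xi_t)-\tau_t\big)_+^2.\end{aligned}\tag{2}$$
3. Set $W_t=[\hat f^{(t)}_t]_B$, where
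$$\hat f^{(t)}=\arg\min_f\ \frac1n\sum_{i=1}^n\phi_t(f;\xi^i)^2+\lambda\sum_{s=t}^{T-1}\theta^{s-t}\|f_s\|_{\mathcal H}^2.\tag{3}$$

By the representer theorem, each component of $\hat f^{(t)}$ is a kernel expansion over at most $n(1+AM)$ points. With slack variables, (3) is a convex quadratic program of polynomial size. The algorithm makes at most $AT^2nM$ simulator calls and does not use $\beta_t$ or $R_t$.

## 4. Error Analysis and Backward Propagation

Let $D\le\infty$ be the smallest constant such that $\mathbb E\,g(\pi_t(x,u,Z_{t+1}))^2\le D\|g\|_{t+1}^2$ for $x\sim\mu_t$ and all $t,u,g$. This is the density ratio considered in Appendix D of [DF]. For Algorithm 1 we require
$$M\ge A\min\{D,\sqrt{2n}\},\tag{4}$$
which can be met even when $D=\infty$. Put $a_T=0$ and
$$a_t^2=R_t^2\Big(\frac{\kappa^2}n\Big)^{\beta_t}+\frac{B^2}n,\qquad \Lambda_t^2=\sum_{s=t}^{T-1}\theta^{s-t}a_s^2.$$
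We write $\|\cdot\|_{\mathbb P}$ for the root mean square over the training data and an independent test tuple $\xi$. A function of the date-$s$ state is evaluated at $x_s$.

### 4.1 Error decomposition

Let $\sigma_T=0$ and $\sigma_t=\tau_t+\eta+\gamma\sigma_{t+1}$, so that $\tau_t\le\sigma_t\le2H_\gamma^2\eta$. We measure separately the errors beyond these tolerances:
$$e_t^-=\|(V_t-W_t-\tau_t)_+\|_{\mathbb P},\qquad e_t^+=\|(W_t-V_t-\sigma_t)_+\|_{\mathbb P}.$$
Then
$$(\mathbb E\mathcal E_t)^{1/2}\le e_t^-+e_t^++2H_\gamma^2\eta.\tag{5}$$

**Term I: Regression Error.** Let $\psi_t=\|\phi_t(\hat f^{(t)};\xi)\|_{\mathbb P}$, with $\psi_T=0$. Because of the tolerances, good approximations of the value functions have almost no loss. A leave-one-out argument (Appendix B.1) then gives
$$\psi_t\le22\Lambda_t+5w\,c_P^{1/2}e_{t+1}^-.\tag{6}$$
The small weight $w$ keeps the factor $5$ from compounding over time.

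**Term II: Monte Carlo Error.** Let $g$ satisfy $|g|\le B$ and be independent of the test block. By Hoeffding's inequality and a union bound over controls, $|\widetilde{\mathcal T}_tg-\mathcal T_tg|$ exceeds $\eta$ with probability at most $1/(4n)$. It never exceeds $2B$. Hence
$$\big\|(|\widetilde{\mathcal T}_tg-\mathcal T_tg|-\eta)_+\big\|_{\mathbb P}\le B/\sqrt n\le a_t.\tag{7}$$

**Term III: Propagation Error.** Only the part of an error that exceeds its tolerance is multiplied by $c_P^{1/2}$ (Lemma 1). In Appendix B.2 we deduce
$$e_t^-\le\sqrt H\,\psi_t,\qquad e_t^+\le\psi_t/w+a_t+c_P^{1/2}e_{t+1}^+.\tag{8}$$

**Theorem 1 (Error backpropagation).** *Under Assumptions 1–3, with $|\mathcal U_t|\le A$ and condition (4), Algorithm 1 satisfies, for every $t<T$,*
$$(\mathbb E\mathcal E_t)^{1/2}\le485\,H^{3/2}\Lambda_t+2H_\gamma^2\eta.$$
*In particular, for $\theta=c_P$,*
$$\mathbb E\mathcal E_0\lesssim T^3\sum_{t=0}^{T-1}c_P^t\Big[R_t^2\Big(\frac{\kappa^2}n\Big)^{\beta_t}+\frac{B^2}n\Big]+\frac{H_\gamma^4B^2\log(8An)}M.\tag{9}$$

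*Proof.* Since $5w\sqrt H=1/2$, (6) and (8) give $\psi_t\le22\Lambda_t+\frac12c_P^{1/2}\psi_{t+1}$. We have $\theta^{(s-t)/2}\Lambda_s\le\Lambda_t$ for $s\ge t$, so backward induction yields $\psi_t\le44\Lambda_t$. By (8), $e_t^-\le44\sqrt H\Lambda_t$ and
$$e_t^+\le441\sqrt H\sum_{s\ge t}c_P^{(s-t)/2}\Lambda_s\le441H^{3/2}\Lambda_t.$$
Now apply (5). ∎

**Remark 2 (High probability).** Let $\varepsilon^2$ be the bound on $\mathbb E\mathcal E_t$, and take the pointwise median of at least $32\log(1/\delta)$ independent runs. By the Markov and Hoeffding inequalities, with probability at least $1-\delta$, three quarters of the runs have squared error at most $8\varepsilon^2$. At each point, a quarter of all runs are among these and are at least as far from $V_t$ as the median. The median thus has squared error at most $32\varepsilon^2$.

**Example 2 (American options, cont.).** In Example 1 we have $A=2$ and $D=1$, so (4) reads $M\ge2$. For $r>0$, the choice $\theta=e^{-r}$ bounds both effective horizons uniformly in $T$.

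**Corollary 1 (American option pricing).** *In Example 1, under Assumptions 2 and 3, with $r>0$, $M\ge2$ and $\theta=e^{-r}$,*
$$\mathbb E\mathcal E_0\le C_r\Big[\sum_{t<T}e^{-rt}R_t^2\Big(\frac{\kappa^2}n\Big)^{\beta_t}+\frac{B^2}n+\frac{B^2\log(16n)}M\Big],$$
*where $C_r$ depends only on $r$.*

### 4.2 General control sets

We now drop finiteness of $\mathcal U_t$ and condition (4), and let the sample sizes $n_t,M_t$ vary with the date. Let $V_t^\lambda$ minimize $\|f-V_t\|_t^2+\lambda\|f\|_{\mathcal H}^2$. For $\delta\in(0,1)$ and $\bar n=\max_tn_t$, set $b_T=0$ and
$$\ell=\log^3(64\bar n)+\log\frac{3T\bar n}\delta,\qquad \lambda_t=\frac{\kappa^2\ell}{n_t},\qquad b_t^2=R_t^2\lambda_t^{\beta_t}+\frac{B^2\ell}{n_t}.$$
Write $g_t^\circ=[V_t^{\lambda_t}]_B$ and $g_T^\circ=\Phi$. We assume
$$\mathbb E\Big[\sup_u\big|\widetilde P_t^ug^\circ_{t+1}-P_t^ug^\circ_{t+1}\big|\ \Big|\ x_t\Big]\le K/\sqrt{M_t}.\tag{10}$$
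By symmetrization, this follows from the Rademacher condition of [DF], imposed on the deterministic functions $g_t^\circ$ in place of the estimator. With $A$ controls it always holds for $K=B\sqrt{2\log(2A)}$.

Let $P_t^*$ be the transition operator under $u_t^*$. Let $\chi_t$ be the squared norm of $P_0^*\cdots P_{t-1}^*:L^2_{\mu_t}\to L^2_{\mu_0}$. Then $\chi_0=1$ and $\chi_t\le c_P^t$.

**Theorem 2 (General control sets).** *Under Assumptions 1–3 and condition (10), there is an estimator using $\max\{n_t,n_{t+1}\}$ blocks of size $M_t$ at date $t$, where $n_T=0$, such that with probability at least $1-\delta$,*
$$\mathcal E_0^{1/2}\lesssim\sum_{t<T}\chi_t^{1/2}\big(b_t+c_P^{1/2}b_{t+1}\big)+\sum_{t<T}\gamma^t\,\frac{K+B\sqrt\ell}{\sqrt{M_t}}.$$

The estimator selects a nearly lowest solution of the sampled Bellman inequalities; see Appendix B.3. If the behavior policy covers the optimal one, so that the $\chi_t$ are bounded, the exponential dependence on $T$ disappears even when $c_P>1$.

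## 5. Minimax Optimality

Let $\mathcal M(T,c,\beta,A)$ be the class of problems with $\gamma=1$ and at most $A$ controls that satisfy Assumptions 1–3 with $c_P=c$, $\beta_t=\beta$ and $B=\kappa=R_t=1$. An algorithm knows the kernel, the rewards, the noise laws and the $\mu_t$. It makes at most $N$ simulator calls and may choose $t,x,u$ and $z$ adaptively. This covers quadrature rules, common random numbers and multilevel schemes. Let $\mathcal E^*$ be the minimax value of $\mathbb E\mathcal E_0$ over the class, and put
$$\Gamma(N)=\big(c^TN^{-\beta}\big)^{1/(1+\beta)}.$$

**Theorem 3 (Minimax rate).** *Fix $c>1$ and $\beta\in(0,1]$. The following bounds hold for all $T\ge1$ and $N\ge c^{T/\beta}$.*

*(i) For every $A$,*
$$\mathcal E^*\le C_{c,A}\,T^{5/2}\log^3(64N)\,\Gamma(N).$$
*On the problems with $D\le D_0$, the error $C_{c,A,D_0}T^5\log(2N)\,\Gamma(N)$ is attained in polynomial time.*

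*(ii) For every $\zeta\in(0,1)$ there are $A$ and $c_0>0$, depending only on $c,\beta,\zeta$, such that*
$$\mathcal E^*\ge c_0\,c^{-\zeta T}\,\Gamma(N).$$
*This already holds on the problems with $D\le c$.*

Since $\zeta$ is arbitrary, no bound valid for all finite control sets can have a base smaller than $c^{1/(1+\beta)}$. For $T=1$ the hard instances have stability constant one, so the exponent of $N$ is optimal in that case too.

The proof is in Appendix C. In the hard instances, the optimal policy stays on a set of mass about $c^{-T}$. On so small a set, the source condition leaves room for about $c^{T(1/\beta-1)}$ unknown bits per initial state. A code forces the algorithm to learn a large share of these bits, and each bit is hidden among about $c^T$ noisy locations. The two costs multiply to $c^{T/\beta}$.

## 6. Conclusions and Future Work

Regression error and Monte Carlo error propagate differently. The first can be amplified exponentially, whereas the second need only grow polynomially with the horizon. Treating them separately gives the optimal exponent in the simulation budget and the optimal exponential growth in $T$.

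We have not optimized the powers of $T$ and $\log N$. The number of controls in our lower bound depends on $c$, $\beta$ and $\zeta$, so the optimal base for a prescribed number of controls remains open. As in the main theorem of [DF], no eigenvalue decay is assumed, and the sharp horizon dependence under a capacity condition is a further question. We have not evaluated Algorithm 1 numerically.

## A. Auxiliary Lemmas

**Lemma 1.** *For bounded $f,g$ and $\tau\ge0$,*
$$\|(\mathcal T_tf-\mathcal T_tg-\gamma\tau)_+\|_t\le c_P^{1/2}\|(f-g-\tau)_+\|_{t+1}.$$

*Proof.* We have $\mathcal T_tf-\mathcal T_tg\le\sup_uP_t^u(f-g)\le\gamma\tau+\sup_uP_t^u(f-g-\tau)_+$. Apply Assumption 1. ∎

**Lemma 2.** *For $\lambda>0$, $\ \|V_t^\lambda-V_t\|_t^2+\lambda\|V_t^\lambda\|_{\mathcal H}^2\le R_t^2\lambda^{\beta_t}$.*

*Proof.* This is standard. Diagonalizing $\mathcal L_t$ shows that the left side equals $\lambda\langle V_t,(\mathcal L_t+\lambda)^{-1}V_t\rangle$. Use Assumption 3 and $\lambda s^{\beta}/(s+\lambda)\le\lambda^\beta$ for $s\ge0$. ∎

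The next lemma is a form of the leave-one-out bound of Zhang (2003).

**Lemma 3.** *Let $\phi(\cdot;\xi)$ be nonnegative, convex and $2$-Lipschitz on a Hilbert space, and let $\xi^0,\dots,\xi^n$ be i.i.d. If $\hat f$ minimizes $J(f)=\|f\|^2+\sum_{i=1}^n\phi(f;\xi^i)^2$, then for every fixed $f$,*
$$\mathbb E\phi(\hat f;\xi^0)^2\le25\big(\mathbb E\phi(f;\xi^0)^2+\|f\|^2/n\big).$$

*Proof.* Write $\phi_i=\phi(\cdot;\xi^i)$. Let $g$ minimize $J+\phi_0^2$, and put $d=\|g-\hat f\|$ and $g_\epsilon=g+\epsilon(\hat f-g)$ for $\epsilon\in(0,1)$. Strong convexity gives $J(g)\ge J(\hat f)+d^2$, and then $J(g_\epsilon)\le J(g)-\epsilon(2-\epsilon)d^2$. By optimality of $g$,
$$0\le-\epsilon(2-\epsilon)d^2+(\phi_0(g)+2\epsilon d)^2-\phi_0(g)^2.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $d\le2\phi_0(g)$. Hence $\phi_0(\hat f)\le5\phi_0(g)$. By exchangeability and optimality of $g$,
$$(n+1)\,\mathbb E\phi_0(g)^2=\mathbb E\sum_{i=0}^n\phi_i(g)^2\le\|f\|^2+(n+1)\,\mathbb E\phi_0(f)^2.\qquad∎$$

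## B. Technical Details on Section 4

### B.1 Term I

Equip $\mathcal H^{T-t}$ with the norm $\|f\|^2=\kappa^2\sum_s\theta^{s-t}\|f_s\|_{\mathcal H}^2$. Then $n$ times the objective (3) has the form in Lemma 3. The function $\phi_t$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. With $d_s=\kappa\|f_s-f_s'\|_{\mathcal H}$ and $d_T=0$, the inequality $\gamma^2\le\theta$ gives
$$|\phi_t(f;\xi)-\phi_t(f';\xi)|^2\le\sum_s\theta^{s-t}(d_s+\gamma d_{s+1})^2+w^2d_t^2\le4\|f-f'\|^2.$$
So Lemma 3 applies conditionally on $W_{t+1}$. We compare with $f_s=V_s^\lambda$ and write $r_s=f_s-V_s$, with $r_T=0$. Lemma 2 gives
$$\|f\|^2/n\le\Lambda_t^2,\qquad \|r_s\|_s\le a_s,\qquad \|r_s\|_\infty\le\kappa\|f_s\|_{\mathcal H}+B\le\sqrt{2n}\,a_s\quad(s<T).$$

First consider $r=r_{s+1}$. For each control $u$,
$$\|\widetilde P_s^ur-P_s^ur\|_{\mathbb P}^2\le\frac\gamma M\int P_s^u(r^2)\,d\mu_s.$$
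By the definition of $D$, this is at most $\gamma^2Da_{s+1}^2/M$. By Assumption 1, it is also at most
$$\gamma c_P^{1/2}\|r^2\|_{s+1}/M\le c_P\sqrt{2n}\,a_{s+1}^2/M.$$
By (4), the sum over $u$ is therefore at most $c_Pa_{s+1}^2$. Applying Assumption 1 to $\max_u|P_s^ur|$, we obtain
$$\big\|\max_u|\widetilde P_s^ur_{s+1}|\big\|_{\mathbb P}\le2c_P^{1/2}a_{s+1}.\tag{11}$$

For the sum in (2), use
$$\widetilde{\mathcal T}_sf_{s+1}-f_s-\eta\le(\widetilde{\mathcal T}_sV_{s+1}-\mathcal T_sV_{s+1}-\eta)+|r_s|+\max_u|\widetilde P_s^ur_{s+1}|.$$
By (7) and (11), the positive part has norm at most $2a_s+2\theta^{1/2}a_{s+1}$. The expectation of the sum in (2) is thus at most $16\Lambda_t^2$.

For the last term in (2), use
$$f_t-\widetilde{\mathcal T}_tW_{t+1}-\tau_t=r_t+(\mathcal T_tW_{t+1}-\widetilde{\mathcal T}_tW_{t+1}-\eta)+(\mathcal T_tV_{t+1}-\mathcal T_tW_{t+1}-\gamma\tau_{t+1}).$$
By (7) and Lemma 1, the positive part has norm at most $2a_t+c_P^{1/2}e_{t+1}^-$. Lemma 3 now gives
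$$\psi_t\le5\big(\sqrt{17}\,\Lambda_t+2wa_t+wc_P^{1/2}e_{t+1}^-\big).$$
Since $w\le1/10$ and $a_t\le\Lambda_t$, this proves (6).

### B.2 Term III

Write $\hat f=\hat f^{(t)}$ and $v_s=(\mathcal T_s\hat f_{s+1}-\hat f_s-\eta)_+$. Conditionally on the training data and on $x_s$, the mean of $\widetilde{\mathcal T}_s\hat f_{s+1}(\xi_s)$ is at least $\mathcal T_s\hat f_{s+1}(x_s)$. Jensen's inequality therefore gives
$$\sum_{s\ge t}\theta^{s-t}\|v_s\|_{\mathbb P}^2\le\psi_t^2.$$
Moreover,
$$V_s-\hat f_s-\tau_s\le v_s+(\mathcal T_sV_{s+1}-\mathcal T_s\hat f_{s+1}-\gamma\tau_{s+1}).$$
We iterate Lemma 1, starting from $\hat f_T=V_T$, and apply the Cauchy–Schwarz inequality:
$$\|(V_t-\hat f_t-\tau_t)_+\|_{\mathbb P}\le\sum_{s\ge t}c_P^{(s-t)/2}\|v_s\|_{\mathbb P}\le\sqrt H\,\psi_t.$$

In the other direction,
$$\begin{aligned}\hat f_t-V_t-\sigma_t={}&(\hat f_t-\widetilde{\mathcal T}_tW_{t+1}-\tau_t)+(\widetilde{\mathcal T}_tW_{t+1}-\mathcal T_tW_{t+1}-\eta)\\&+(\mathcal T_tW_{t+1}-\mathcal T_tV_{t+1}-\gamma\sigma_{t+1}).\end{aligned}$$
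By (2), (7) and Lemma 1, the three positive parts have norms at most $\psi_t/w$, $a_t$ and $c_P^{1/2}e_{t+1}^+$. Since $|V_t|\le B$, clipping increases neither one-sided error. This proves (8).

### B.3 Proof of Theorem 2

We use the following consequence of Theorem 1 of Srebro et al. (2010).

**Theorem (Srebro et al.).** *Let $\varphi:\mathbb R\to[0,b]$ have a $2$-Lipschitz derivative. For a function class $\mathcal F$, let*
$$\mathfrak R_n=\sup_{\xi^1,\dots,\xi^n}\mathbb E\sup_{h\in\mathcal F}\Big|\frac1n\sum_i\epsilon_ih(\xi^i)\Big|,$$
*where the $\epsilon_i$ are independent uniform signs. For $\delta'\le1/3$, with probability at least $1-\delta'$ over an i.i.d. sample, every $h\in\mathcal F$ satisfies*
$$\mathbb E\varphi(h(\xi))\lesssim\frac1n\sum_i\varphi(h(\xi^i))+\log^3(64n)\,\mathfrak R_n^2+\frac{b\log(1/\delta')}n.$$

**The estimator.** Put
$$n_t'=\max\{n_t,n_{t+1}\},\quad \bar b_t=b_t+c_P^{1/2}b_{t+1},\quad \eta_t=\frac{K+B\sqrt{2\ell}}{\sqrt{M_t}},\quad \rho_t=R_t\lambda_t^{(\beta_t-1)/2},$$
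with $\rho_T=0$. Let $\mathcal G$ consist of the sequences $g$ with $g_T=\Phi$ and $g_t=[f_t]_B$ for some $\|f_t\|_{\mathcal H}\le\rho_t$. Let $\mathcal S$ be the set of $g\in\mathcal G$ such that
$$\frac1{n_t'}\sum_{i=1}^{n_t'}\big(\widetilde{\mathcal T}_tg_{t+1}(\xi_t^i)-g_t(x_t^i)-\eta_t\big)_+^2\le25\,\bar b_t^2\qquad\text{for all }t<T.\tag{12}$$
Define $\Omega(g)=\sup_{g'\in\mathcal S}\|(g_0-g_0')_+\|_0$. We output $\hat g_0$, where $\hat g\in\mathcal S$ minimizes $\Omega$ to within $b_0$. If $\mathcal S$ is empty we output zero.

**Step 1: $g^\circ$ is feasible.** By Lemma 2, $g^\circ\in\mathcal G$. By (10) and McDiarmid's inequality, with probability at least $1-\delta/3$ all blocks satisfy $\widetilde{\mathcal T}_tg_{t+1}^\circ\le\mathcal T_tg_{t+1}^\circ+\eta_t$. The left side of (12) is then at most the empirical mean of $d_t^2$, where $d_t=\mathcal T_tg_{t+1}^\circ-g_t^\circ$. We have
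$$|d_t|\le4B,\qquad \|d_t\|_t\le R_t\lambda_t^{\beta_t/2}+c_P^{1/2}b_{t+1}.$$
By Chernoff's bound, with probability at least $1-\delta/3$ these empirical means are at most $2\|d_t\|_t^2+16B^2\ell/n_t\le25\bar b_t^2$ for all $t$. Thus $g^\circ\in\mathcal S$.

**Step 2: no feasible sequence is much below $V$.** For $g\in\mathcal G$ let
$$h_g(\xi_t)=F_t(x_t,u_t^*(x_t))+\widetilde P_t^{u_t^*(x_t)}g_{t+1}(\xi_t)-g_t(x_t).$$
The first term equals $V_t-P_t^*V_{t+1}$ and is bounded by $2B$, so $|h_g|\le4B$. By the contraction inequality, a clipped ball of radius $\rho$ has Rademacher complexity at most $2\kappa\rho/\sqrt n$. Subadditivity, applied also to the average over the $M_t$ draws, gives
$$\mathfrak R_{n_t'}\le\frac{3B+2\kappa\rho_t+2\gamma\kappa\rho_{t+1}}{\sqrt{n_t'}},\qquad\text{hence}\qquad \ell\,\mathfrak R_{n_t'}^2\lesssim\bar b_t^2.$$

Take $\varphi(y)=(y-\eta_t)_+^2$ for $y\le4B$, extended with a $2$-Lipschitz derivative and values in $[0,32B^2]$. For $g\in\mathcal S$, the empirical mean of $\varphi(h_g)$ is at most $25\bar b_t^2$. Apply the quoted theorem with $\delta'=\delta/(3T)$, followed by Jensen's inequality. With probability at least $1-\delta/3$, for all $t$ and all $g\in\mathcal S$,
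$$v_t=\big(F_t(\cdot,u_t^*)+P_t^*g_{t+1}-g_t-\eta_t\big)_+\quad\text{satisfies}\quad\|v_t\|_t\le C\bar b_t,$$
where $C$ is absolute. Iterating $V_t-g_t\le P_t^*(V_{t+1}-g_{t+1})+\eta_t+v_t$ yields
$$\|(V_0-g_0)_+\|_0\le\Delta:=\sum_{t<T}\big(\gamma^t\eta_t+C\chi_t^{1/2}\bar b_t\big)\qquad\text{for all }g\in\mathcal S.\tag{13}$$

**Step 3: conclusion.** Since $\|g_0^\circ-V_0\|_0\le b_0$, (13) gives $\Omega(g^\circ)\le\Delta+b_0$. As $g^\circ\in\mathcal S$,
$$\|(\hat g_0-V_0)_+\|_0\le\Omega(\hat g)+b_0\le\Delta+3b_0.$$
Together with (13), this gives $\|\hat g_0-V_0\|_0\le2\Delta+3b_0$. ∎

## C. Technical Details on Section 5

### C.1 Upper bound

Let $N'=N/(AT)$ and $\Gamma'=\Gamma(N')\le\sqrt{AT}\,\Gamma(N)$. If $\Gamma'\ge1$, output zero. Otherwise take
$$n=\lfloor N'\Gamma'\rfloor\ge1,\qquad M=\lfloor1/\Gamma'\rfloor\ge1.$$
Then $ATnM\le N$, and both $c^Tn^{-\beta}$ and $1/M$ are at most $2\Gamma'$. Theorem 2 with $\delta=1/(2N)$ gives
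$$\mathbb E\mathcal E_0\le C_{c,A}\log^3(64N)\,(c^Tn^{-\beta}+T^2/M)+2/N,$$
which proves the first claim of (i).

For the second claim use $N'=N/(AT^2)$. If $\Gamma'\ge1/\lceil AD_0\rceil$, output zero. Otherwise the same choice of $n$ and $M$ satisfies (4), and (9) applies.

### C.2 The hard instances

Let $q=1-1/c$ and let $m$ be a positive multiple of $10$. Write $T=T_1+L+J+1$ with nonnegative integers $T_1,L,J$ such that
$$m^J\le G,\qquad m^{L\beta}\le G^{1-\beta},\qquad\text{where }G=c^{T_1}(q/2)^{L+J}.\tag{14}$$
Let $S\ge1$ be an integer and $h=1/\lceil(2S)^{\beta/2}\rceil$. All parameters are chosen in Appendix C.4.

**A code.** We use the Gilbert–Varshamov argument and the standard construction of secret sharing from codes (see Massey, 1993). Since $\sum_{i\le m/10}\binom mi<2^{m/2}$, we can greedily choose an $(m/2)\times m$ binary matrix in which any $m/10$ columns are linearly independent. Let $\mathcal C\subset\mathbb F_2^m$ be its row space. Any $m/10$ coordinates of a uniform codeword are independent fair bits. The same count shows that some $y\in\mathbb F_2^m$ is at Hamming distance $\varrho m$ from $\mathcal C$, with $\varrho>1/10$.

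**Hidden parameters.** Consider $S$ complete $m$-ary trees of depth $L$, and write $pj$ for the $j$-th child of a node $p$. Each node carries a bit $\omega_p$. The root bits are independent and fair. Given $\omega_p$, the word $(\omega_{pj})_{j\le m}$ is drawn uniformly from $\mathcal C+\omega_py$, independently across nodes. The $Sm^L$ nodes of depth $L$ are called *slots*. Each slot also carries an independent uniform address $e_p\in[m]^J$.

**Dynamics.** There is an idle state $\circ$, and all other states are *active*. For $t<T$, the law $\mu_t$ spreads mass $\alpha_t$ uniformly over the active states and puts the rest on $\circ$. We start with $\alpha_0=q$. Unless stated otherwise, rewards are zero and $\circ$ moves to $\circ$.

1. *Waiting, $T_1$ steps.* The active states are pairs $(p,b)$ of a root and a bit. One control keeps the state. The behavior control keeps it with probability $1/c$ and otherwise moves to $\circ$. Thus $\alpha_{t+1}=\alpha_t/c$.
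2. *Coding, $L$ steps.* The active states are pairs $(p,b)$ with $p$ at the current depth. The control $v\in\mathcal C$ moves $(p,b)$ to $(pj,\,v_j+by_j)$, with $j$ uniform in $[m]$. Set $\alpha_{t+1}=2\alpha_t/q$.
3. *Searching, $J$ steps.* The active states are triples $(p,b,e)$, where $p$ is a slot and $e$ is a word of the current length, initially empty. The control $u\in[m]$ appends $u$ to $e$. Set $\alpha_{t+1}=m\alpha_t/q$.
4. *Final step.* There is one control. The state $(p,b,e)$ moves to $\pm1$, with mean $h$ if $(b,e)=(\omega_p,e_p)$ and mean zero otherwise. The terminal reward is $\Phi(\pm1)=\pm1$ and $\Phi(\circ)=0$.

In phases 2 and 3 the behavior policy uses an additional *reset* control. It has reward $-1$ and moves every state, including $\circ$, to a draw from $\mu_{t+1}$. There are at most $A=2^{m/2}+1$ controls. By (14), $\alpha_t\le q$ for all $t<T$. Only the final transition depends on the hidden parameters, and none of the laws $\mu_t$ does.

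**Stability.** Let $\overline{g^2}$ be the average of $g^2$ over the active states at date $t+1$. For $x\sim\mu_t$, bounding a maximum by a sum gives
$$\mathbb E\max_ug(\pi_t(x,u,Z_{t+1}))^2\le g(\circ)^2+\overline{g^2}\cdot\begin{cases}\alpha_t&\text{in phase 1},\\ \alpha_{t+1}+2\alpha_t&\text{in phase 2},\\ \alpha_{t+1}+m\alpha_t&\text{in phase 3}.\end{cases}$$
Since $1+q\le c$ and $1\le c(1-\alpha_{t+1})$, the right side is at most $c\|g\|_{t+1}^2$. In the final step the left side equals $\|g\|_T^2$. Hence the stability condition holds with $c_P=c$, and $D\le c$.

**Values.** For $t<T$ the values lie in $[0,h]$ and vanish at $\circ$, and resetting is never optimal. In phase 3, the value of $(p,b,e)$ is $h$ if $b=\omega_p$ and $e$ is a prefix of $e_p$, and zero otherwise. For a node $p$ of depth $l$, we claim
$$V(p,b)=h-h\varrho^{L-l}\,\mathbf 1\{b\ne\omega_p\}.\tag{15}$$
This holds for $l=L$. If it holds at depth $l+1$, the control $v$ earns $h-h\varrho^{L-l-1}d/m$, where $d$ is the Hamming distance between $v+by$ and $(\omega_{pj})_j$. The minimum of $d$ over $v\in\mathcal C$ is $\varrho m\,\mathbf 1\{b\ne\omega_p\}$, which proves (15). Waiting leaves the values unchanged.

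**Source condition.** Take $k(x,x')=\mathbf 1\{x=x'\}$. Then $\mathcal L_t$ is multiplication by $\mu_t(x)$, and the squared source norm of $V_t$ is $\sum_x\mu_t(x)^{1-\beta}V_t(x)^2$. For $t\le T_1$ this is at most $h^2(2S)^\beta\le1$. For $T_1<t<T$, the support of $V_t$ has at most $2Sm^L$ points and mass at most $1/G$. By (14), the squared norm is at most $h^2(2Sm^L)^\beta G^{\beta-1}\le1$. All instances therefore belong to $\mathcal M(T,c,\beta,A)$.

**Noise.** Let $Z_T$ be uniform on a finite set whose size is a multiple of $2/h$. For each active $x$, let $\pi_{T-1}(x,\cdot)$ be an independently and uniformly permuted table of signs with the prescribed mean. We may assume that the algorithm never repeats a call and that its output lies in $[0,1]$. As the table size grows, the answers to $N$ calls approach independent coin flips in total variation, uniformly over algorithms. It thus suffices to bound the Bayes risk when each call at an active state of date $T-1$ returns a fresh flip.

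### C.3 The information bound

Put $\nu=10^{-L}/6$ and $Q=m^{L+J}$, and suppose that
$$2Nh^2\le\nu^4SQ.\tag{16}$$
We show that every algorithm has Bayes risk at least $qh^210^{-2L}/8$.

**Step 1: reduction to exact queries.** A *site* is a pair $(p,e)$ of a slot and an address in $[m]^J$. *Opening* it reveals whether $e=e_p$ and, if so, reveals $\omega_p$.

Let $I=\lfloor\nu^2/(2h^2)\rfloor$, and consider the first $I$ flips at each of the two states $(p,0,e)$ and $(p,1,e)$. They have one of three joint laws, according to which coin, if any, is biased. By Pinsker's inequality, each biased law is within total variation $\sqrt{Ih^2/2}\le\nu/2$ of the fair one. The three laws therefore have a common component of weight $1-\nu$.

We can thus simulate the algorithm exactly, as follows. Mark each site independently with probability $\nu$, and open all marked sites. Generate the initial flips from the common component at unmarked sites, and from the appropriate remainder at marked sites. Open an unmarked site when it receives its $(I+1)$-th call, and from then on generate further flips from the revealed law. Call these openings *paid*. There are at most $N/(I+1)\le2Nh^2/\nu^2$ of them.

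**Step 2: few slots are exposed.** A slot $p$ is *exposed* if $(p,e_p)$ is opened. This requires one of three events.

- The site $(p,e_p)$ is marked. This has probability $\nu$.
- It is among the first $\lfloor\nu m^J\rfloor$ paid openings in slot $p$. Fix all randomness except $e_p$, and consider the run in which every opening in slot $p$ is answered negatively. That run does not depend on $e_p$, and it agrees with the true run until $(p,e_p)$ is opened. So this event has probability at most $\nu$.
- The slot receives more than $\nu m^J$ paid openings. By (16), at most $\nu Sm^L$ slots do.

The expected number of exposed slots is therefore at most $3\nu Sm^L$. Call an internal node exposed if more than $m/10$ of its children are. An exposed root has at least $(m/10)^L$ exposed slots in its tree. Hence the expected number of exposed roots is at most $3\nu10^LS=S/2$.

**Step 3: unexposed roots remain unknown.** Fix a set $E$ of exposed slots. We claim that for an unexposed node $p$, the conditional law given $\omega_p$ of the bits of $E$ in its subtree does not depend on $\omega_p$.

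The claim is vacuous for a slot. For an internal node, the subtrees of the children are independent given the children's bits. By induction, only the bits of exposed children affect the law. There are at most $m/10$ of these, and they are independent and fair under either value of $\omega_p$. This proves the claim.

Now condition on the addresses, the marks and all internal randomness. The simulation then reads the bits of exposed slots one at a time, so each transcript corresponds to an event $\{\omega_p=s_p\text{ for all }p\in E\}$. By the claim and the independence of the trees, the bit of each unexposed root is fair given the transcript.

By (15), each of the two initial states of such a root has a value with posterior variance $h^2\varrho^{2L}/4$. Each of these states has mass $q/(2S)$, and on average at least $S/2$ roots are unexposed. The Bayes risk is thus at least $qh^210^{-2L}/8$.

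### C.4 Final bound

Take $S=\lceil(2N/(\nu^4Q))^{1/(1+\beta)}\rceil$. Since $h^2\le S^{-\beta}$, condition (16) holds. Since $h^2\ge(2S)^{-\beta}/4$ and $\beta/(1+\beta)\le1/2$,
$$h^2\ge\frac{\nu^2}{16\sqrt2}\min\{1,Q/N\}^{\beta/(1+\beta)}.$$
Appendix C.3 then gives
$$\mathcal E^*\ge q\,10^{-4L-4}\min\{1,Q/N\}^{\beta/(1+\beta)}.\tag{17}$$

Choose $m$, depending only on $c,\beta,\zeta$, such that
$$\beta\zeta\log m\ge\max\{2\log(2c/q),\,16\log10\}.$$
Set
$$G_0=c^{(1-\zeta/2)(T-1)},\qquad J=\lfloor\log_mG_0\rfloor,\qquad L=\lfloor(1/\beta-1)\log_mG_0\rfloor.$$
Then $L+J\le(T-1)\log c/(\beta\log m)$, so
$$(2c/q)^{L+J}\le c^{\zeta(T-1)/2},\qquad 10^{4L}\le c^{\zeta T/4}.$$
The first inequality shows that $T_1=T-1-L-J\ge0$ and that $G=c^{T-1}(q/(2c))^{L+J}\ge G_0$. Hence (14) holds.

Finally, $G_0^{1/\beta}/m^2\le Q\le G_0^{1/\beta}\le N$. Substituting into (17),
$$\mathcal E^*\ge\frac{q\,c^{-\zeta T/4}}{10^4m}\big(G_0N^{-\beta}\big)^{1/(1+\beta)}\ge\frac{q}{10^4mc}\,c^{-\zeta T}\,\Gamma(N).$$
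This proves Theorem 3(ii). ∎
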